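# Piecewise Linear Fits Are Local Minima of Deep ReLU Networks Exactly When Their Partitions Are Guillotine

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious local minima of deep ReLU networks have been explained by dividing the samples into convex groups and fitting each group with its optimal affine function. This paper determines which of these fits really are local minima, and at what depth. For generic data, such a fit is realized at a local minimum of some fully-connected ReLU or leaky ReLU network if and only if the groups that are not fitted exactly can be separated by guillotine cuts. The least number of hidden layers is computed exactly from the rounds of cutting. The negative part holds for all widths and includes degenerate and non-differentiable local minima. In particular, three groups meeting in a Y give a local minimum at no depth, and some fits with $P$ groups can be represented with two hidden layers but first become local minima with $P-1$. The obstruction comes from full connectivity: with parallel branches, every fit is a local minimum at depth two. The main technique is to vary the data around a local minimum and deduce that nearby weights have no neuron cutting through a group.

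## 1 Introduction

A ReLU network can imitate an affine model on a whole neighborhood in parameter space, so the best affine fit of a dataset is a local minimum of the empirical risk [6, 10, 12, 21]. Liu [16] proposed a much larger supply of local minima. The input domain is divided into convex polytopes, the samples in each polytope are fitted by an optimal affine function, and the pieces are joined by a network of maximum and minimum operations. It is argued in [16] that every such fitting pattern gives a local minimum, because the predictor stays affine on each group when the weights are perturbed.

This argument needs the samples of a group to share one activation pattern. However, a network can be affine on a group while its neurons have kinks inside the group that cancel. Such a network might still be a local minimum, or another network might compute the same fit in a better way. This raises two questions. Which fitting patterns are local minima of *some* network? How deep must that network be?

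Both questions are answered in this paper. A number $D(\pi)\in\{1,2,\dots,\infty\}$, the cutting depth, is attached to each partition $\pi$ of the samples. It depends only on the inputs. For generic data, the fit of $\pi$ is realized at a local minimum with $L$ hidden layers if and only if $L\ge D(\pi)$. The cutting depth is finite exactly for guillotine partitions, which are obtained by cutting along a hyperplane and then cutting the two sides independently.

On the line every partition has cutting depth one, in agreement with the example of [16]. In every higher dimension the general assertion of [16] fails, and no other choice of weights, widths or depth repairs it. The existence of spurious local minima is not in question, and the guillotine fits supply many of them.

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 gives a motivating example. Section 5 states the results and sketches the proof. Section 6 contains the full proofs, and Section 7 concludes.

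## 2 Related Work

Local minima that realize the best affine fit were constructed in [6, 10, 12, 21]. This is the case of a single group. One-dimensional examples with several pieces appear in [19]. Karhadkar et al. [13] showed that under mild over-parameterization most activation regions contain no bad differentiable local minimum. Laurent and von Brecht [14] used the multilinearity of a ReLU network in its weights, through a maximum principle, to study local minima of the hinge loss. Lemma 3 below uses their idea.

Every continuous piecewise linear function on $\mathbb R^d$ is a maximum of minima of affine functions [20], and is computed by a network with $\lceil\log_2(d+1)\rceil$ hidden layers [2]. It is well known that each layer subdivides the activation regions of the earlier layers by hyperplanes [3, 18], and one inclusion in Lemma 1 is a form of this fact. Grillo and Montúfar [11] proved a depth hierarchy for generic *parameters*, where exact cancellations are excluded. Here only the *data* are generic. The parameters may be tuned to the data and may contain any cancellations.

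Guillotine cuts made in stages come from cutting-stock problems [9], and the separation of convex sets by such cuts was studied in [17]. Lin, Sun and Zhang [15] showed that sparse one-hidden-layer networks can have spurious valleys where dense ones do not.

The closest work is [16]. The differences are as follows.

1. In [16] one network is built for each partition. Here all fully-connected networks are considered, and the condition obtained is necessary and sufficient.
2. In [16, Section 6.1.5] a common activation pattern on each group is inferred from a common affine predictor. Here it is shown that this cannot be arranged for non-guillotine partitions, and that their fits are not local minima.
3. The depth in [16] is logarithmic in the number of linear pieces. Here the exact depth is found, and it can be linear in the number of groups.

## 3 Notations and Preliminaries

### 3.1 Notations

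Write $[N]=\{1,\dots,N\}$ and $t^+=\max(t,0)$. The indicator vector of $S\subseteq[N]$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{[N]}$. Scalar functions and products act on vectors entrywise, and $|\cdot|$ is the Euclidean norm.

A dataset is a pair $(X,y)$ with $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and $y\in\mathbb R^N$. For a function $g$ on $\mathbb R^d$, put $g(X)=(g(x_i))_{i\in[N]}$. The *hull* of $S$ is the convex hull of $\{x_i:i\in S\}$. A vector is *affine on $S$* if it agrees there with $a(X)$ for some affine function $a$.

### 3.2 Deep ReLU Networks

Fix $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. A fully-connected network with $L\ge1$ hidden layers computes
$$h^0=x,\qquad z^k=W^kh^{k-1}+b^k,\qquad h^k=\sigma(z^k),\qquad f_\theta(x)=W^{L+1}h^L+b^{L+1}\in\mathbb R,$$
where $k\in[L]$ and $\theta$ collects all weights and biases. The empirical risk is
$$R(\theta;X,y)=\frac1N\sum_{i=1}^N\varphi\big(y_i-f_\theta(x_i)\big).$$
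A *local minimum* minimizes $R$ on some neighborhood in parameter space. It is *spurious* if other parameters of the same architecture have lower risk.

### 3.3 Partitions and Their Fits

A *convex partition* $\pi=\{G_1,\dots,G_P\}$ divides $[N]$ into groups with pairwise disjoint hulls. Let
$$U(X)=\{v\in\mathbb R^N: v\text{ is affine on each }G_j\}.$$
The *fit* of $\pi$ is the vector $u=u(X,y)\in U(X)$ that minimizes $\sum_i\varphi(y_i-u_i)$.

A group is *large* if it has at least $d+2$ samples. For inputs in general position, the other groups impose no constraint on $U(X)$ and are fitted exactly.

Parameters $\theta$ *realize the fit* if $f_\theta(X)=u$ and each large group $G$ satisfies at least one of the following conditions:

- **(A)** $f_\theta$ is affine on the hull of $G$;
- **(B)** $f_\theta$ is differentiable at every sample of $G$.

The predictors in [16] satisfy (A). Condition (B) admits predictors that behave arbitrarily between the samples. Neither condition prevents pre-activations from vanishing, so $R$ need not be differentiable at $\theta$.

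### 3.4 Definitions: Guillotine Partitions and Cutting Depth

A family of groups is *guillotine* if it has at most one member, or if some hyperplane missing all its hulls divides it into two nonempty guillotine families. By induction, every subfamily of a guillotine family is guillotine. The partition $\pi$ is *guillotine* if its large groups form a guillotine family.

The *blocks* of $\pi$ are the large groups and the individual samples outside them. A vector is *clean on a block* if its entries there are all positive or all negative. It is *clean* if this holds on every block. A layer or network is called clean if all its pre-activation vectors are.

Let $C$ be a union of blocks. A *side* of $C$ is a set $\{i\in C:a(x_i)>0\}$, where $a$ is affine and $a(X)$ is clean on each block in $C$. The sets $\varnothing$ and $C$ are sides, and the complement in $C$ of a side is a side.

Put $\mathcal C_0=\{[N]\}$. In round $k$, divide each cell $C\in\mathcal C_{k-1}$ by all its sides simultaneously, and call the resulting partition $\mathcal C_k$. Let $V_0=\{a(X):a\text{ affine}\}$, and for $k\ge1$ let
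$$V_k=\operatorname{span}\{\mathbf 1_S\,a(X):\ S\text{ is a side of a cell of }\mathcal C_{k-1},\ a\text{ affine}\}.$$
Each such $S$ is a union of cells of $\mathcal C_k$. Hence the elements of $V_k$ are affine on every cell of $\mathcal C_k$, and $V_k\subseteq V_{k+1}\subseteq U(X)$. The *cutting depth* is
$$D(\pi)=\min\{k\ge1:V_k=U(X)\},$$
with $D(\pi)=\infty$ if there is no such $k$.

## 4 A Motivating Example

Take ReLU and the squared loss. Let $a_1,a_2,a_3$ be linear functions on the plane whose gradients are unit vectors at angles of $120^\circ$. Their maximum divides a disc into three sectors that meet in a Y. Fill sector $j$ with a group $G_j$ of samples, with labels $y_i=a_j(x_i)+r_i$, where $r\perp U(X)$. The fit is then $\max(a_1,a_2,a_3)$, and the usual network computes it as
$$m=a_1+\sigma(a_2-a_1),\qquad f=m+\sigma(a_3-m).$$

The line $a_1=a_2$ separates the first two sectors and continues through the middle of the third. There the kink of $m$ cancels in $f$. Now change the output weight of $m$ from $1$ to $1+t$. The derivative of the risk at $t=0$ is
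$$-\frac2N\sum_{i\in G_3}r_i\,\sigma\big(a_2(x_i)-a_1(x_i)\big),$$
which is nonzero for almost every $r$. These weights are not even stationary.

This calculation disposes of one network only. Another network could have its kinks tuned to be orthogonal to $r$, could hide them behind zero weights, or could sit at a non-differentiable point of the risk. Theorem 1 shows that for generic data none of these devices gives a local minimum.

Other patterns behave differently. Parallel strips have $D=1$. Three regions meeting in a T need two rounds of cutting and have $D=2$. Four quadrants are separated in one round, but the indicators of their sides span only three dimensions, so again $D=2$.

## 5 Main Results

### 5.1 Assumptions

**Assumption 1 (loss).** *The function $\varphi$ is continuously differentiable, strictly convex, and minimal at $0$.*

**Assumption 2 (inputs).** *Any $d+1$ or fewer inputs are affinely independent.*

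Both are assumed throughout. The loss is then coercive, and $\varphi'$ is a homeomorphism onto an open interval. The fit is unique, depends continuously on $(X,y)$, and is characterized by
$$u\in U(X),\qquad \varphi'(y-u)\perp U(X).\tag{1}$$

A statement holds for *generic data* if it holds outside a countable union of nowhere dense sets of datasets, and this union has Lebesgue measure zero whenever $\varphi$ is semialgebraic. For the squared loss, such a statement holds almost surely under any distribution of $(X,y)$ that has a density.

### 5.2 Theorems

**Theorem 1.** *For generic data, the following hold simultaneously for every convex partition $\pi$ and every $L\ge1$.*

*(a) If $L<D(\pi)$, no fully-connected network with $L$ hidden layers, of any widths, has a local minimum that realizes the fit of $\pi$.*

*(b) If $L\ge D(\pi)$, every fully-connected network with $L$ hidden layers of width at least $(d+1)P$ has a differentiable local minimum that realizes the fit. It is spurious if $\pi$ has a large group.*

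*(c) $D(\pi)$ is finite if and only if $\pi$ is guillotine. If all groups are large and $s$ is the least index with $\mathcal C_s=\pi$, then $D(\pi)\in\{s,s+1\}$.*

Part (a) needs genericity. If $y\in U(X)$, then any network that computes the fit is a global minimum.

The second theorem shows that part (a) also needs full connectivity. A *parallel network* is a ReLU network of the form
$$b+\sum_{j=1}^Pv_j\,\sigma\big(\langle w_j,\sigma(A_jx+b_j)\rangle+c_j\big),\qquad A_j\in\mathbb R^{(P+1)\times d},$$
with all displayed parameters trainable.

**Theorem 2.** *For all labels, the fit of every convex partition into $P$ groups is realized at a local minimum of the parallel network. This minimum is spurious if $y\notin U(X)$.*

A parallel network is a two-hidden-layer network with some connections removed. For generic data with $D(\pi)>2$, restoring these connections with weight zero destroys the local minimum.

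Three convex polytopes form a *Y-junction* if they have a common point that is interior to the convex hull of any two of them. A vertex of degree three in a planar Voronoi diagram is an example.

**Corollary 1.** *Suppose three large groups have hulls sufficiently close, in Hausdorff distance, to three polytopes forming a Y-junction. For generic such data, no fully-connected network realizes the fit at a local minimum.*

**Corollary 2.** *For all $d,P\ge2$ there is a nonempty open set of inputs with a partition into $P$ large groups and $D(\pi)=P-1$. Its fit is computed by a ReLU network with two hidden layers. For generic data, it is realized at a local minimum only from $P-1$ hidden layers on.*

**Corollary 3.** *Fix $d$ and $P$. For generic data, the number of convex partitions into $P$ large groups whose fit is realized at a local minimum of some fully-connected network is $\Theta(N^{d(P-1)})$ as $N\to\infty$.*

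For comparison, the largest possible number of convex partitions into $P$ groups is $\Theta(N^{dP(P-1)/2})$ when $d\ge3$ [1].

### 5.3 Proof Sketch

Theorem 1 is proved in six steps. The main work is in steps 3 to 5.

1. **Compute the outputs of clean networks.** With $L$ hidden layers, they form the space $V_L$.
2. **Construct the local minima.** A clean network that computes the fit is a local minimum.
3. **Fix one ball of parameters.** If (a) fails, the risk of the fit bounds $R$ from below on a single ball, for an open set of datasets.
4. **Confine the non-affine part of the output to a cone.** Varying the labels shows that this part lies in a cone containing no line.
5. **Clean the layers from last to first.** The cone condition yields a clean network nearby, which contradicts step 1.
6. **Relate cutting depth to guillotine cuts.**

## 6 Proofs

### 6.1 Fully-connected networks

#### 6.1.1 Compute the outputs of clean networks

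**Lemma 1.** *For $k\ge1$, $V_k=\operatorname{span}\{\sigma(z):z\in V_{k-1}\text{ is clean}\}$. In particular, a clean network with $L$ hidden layers has $f_\theta(X)\in V_L$.*

*Proof.* Call the span $T$. Let $z\in V_{k-1}$ be clean. On a cell $C\in\mathcal C_{k-1}$ it equals some $a(X)$, and its positive set $S$ in $C$ is a side. Thus
$$\mathbf 1_C\,\sigma(z)=\alpha\mathbf 1_C\,a(X)+(1-\alpha)\mathbf 1_S\,a(X)\in V_k.$$
Summing over $C$ gives $T\subseteq V_k$.

Conversely, let $S$ be a side of $C\in\mathcal C_{k-1}$, defined by an affine function $a_S$. There is a clean $z\in V_{k-1}$ whose positive set is exactly $S$. For $k=1$, take $z=a_S(X)$. For $k\ge2$, the cell $C$ is an intersection of sides $S_1,\dots,S_p$ of a cell of $\mathcal C_{k-2}$. Take
$$z=a_S(X)-M\sum_{j=1}^p(\mathbf 1-\mathbf 1_{S_j}),$$
with $M$ so large that $z$ is negative outside $C$.

For every clean $w\in V_{k-1}$,
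$$w^+=\frac{\sigma(w)+\alpha\,\sigma(-w)}{1-\alpha^2}\in T.$$
For affine $a$ and small $t\neq0$, the vector $z+ta(X)$ has the same signs as $z$. Hence
$$t\,\mathbf 1_S\,a(X)=(z+ta(X))^+-z^+\in T.$$
This proves $T=V_k$. The last assertion follows by induction on the layers, since $\mathbf 1\in V_k$. ∎

#### 6.1.2 Construct the local minima

Let $L\ge D(\pi)$, and note that $\dim V_k\le\dim U(X)\le(d+1)P$. By Lemma 1 one can choose, layer by layer, at most $(d+1)P-1$ clean neurons in layer $k$ whose output vectors, together with $\mathbf 1$, span $V_k$. Give every spare neuron bias $1$ and zero incoming and outgoing weights. Since $V_L=U(X)$, the output layer can be chosen so that $f_\theta(X)=u$.

No pre-activation vanishes at a sample. Thus (B) holds and $R$ is differentiable at $\theta$. Condition (A) also holds, because by induction each pre-activation is affine and of constant sign on the hull of each large group. All nearby networks are clean, so their outputs lie in $U(X)$, where $u$ is optimal. Hence $\theta$ is a local minimum.

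If there is a large group, then $y\notin U(X)$ for generic data, and $\rho=\varphi'(y-u)\ne0$. Choose an affine function $a$ that is positive at exactly one of the samples with $\rho_i\ne0$. Then $\langle\rho,a(X)^+\rangle\ne0$, while $\langle\rho,a(X)\rangle=0$ by (1). A chain of spare neurons, one in each layer, can compute $\alpha^La+(1-\alpha^L)a^+$. Adding a small multiple of this function, with the appropriate sign, lowers the risk. This proves (b).

#### 6.1.3 Fix one ball of parameters

Fix a partition $\pi$ of $[N]$, an architecture with $L$ hidden layers, and an open ball $B$ in its parameter space with rational center and radius. Let $\mathcal S$ be the set of datasets satisfying Assumption 2 for which

- $\pi$ is a convex partition with $D(\pi)>L$, and
- some $\theta\in B$ realizes the fit and minimizes $R$ on $B$.

Every dataset violating (a) lies in one of these countably many sets. It suffices to show that $\mathcal S$ is nowhere dense. Indeed, if $\varphi$ is semialgebraic then so is $\mathcal S$, by the Tarski–Seidenberg theorem, and a nowhere dense semialgebraic set has measure zero [4].

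Suppose that $\mathcal S$ is dense in a nonempty open set $O$. This property persists when $O$ is shrunk. We may therefore assume that Assumption 2 and the convexity of $\pi$ hold throughout $O$. By continuity,
$$R(\theta;X,y)\ge\frac1N\sum_i\varphi\big(y_i-u_i(X,y)\big)\qquad\text{for all }\theta\in B,\ (X,y)\in O.\tag{2}$$

Strict separability of two index sets by a hyperplane is an open condition on $X$. Shrink $O$ around a point where the number of separable pairs is largest. Then all cells and sides are constant on $O$, so $V_L(X)$ is spanned by a fixed list of vectors that are continuous in $X$. Shrink $O$ again around a point where their rank is largest. Now $V_L(X)$ has constant dimension and varies continuously. It is a proper subspace of $U(X)$, because $O$ meets $\mathcal S$.

Adding $v\in U(X)$ to $y$ adds $v$ to the fit. Hence, on a smaller nonempty open set, the fit lies outside $V_L(X)$ and is nonconstant on every large group. Choose $(X_0,y_0)\in\mathcal S$ in this set, with fit $u_0$ and a corresponding $\theta_0\in B$. Every sufficiently small open neighborhood $\mathcal N$ of $(\theta_0,X_0)$ has the following property:
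$$\text{for }(\theta,X)\in\mathcal N,\quad f_\theta(X)\notin V_L(X)\ \text{ and }\ f_\theta(X)\text{ is nonconstant on each large group.}\tag{3}$$

#### 6.1.4 Confine the non-affine part of the output to a cone

Let $\Pi_X$ be the orthogonal projection onto $U(X)$. It is continuous in $X$ and acts on each group separately. Define
$$e(\theta,X)=(I-\Pi_X)f_\theta(X),\qquad\rho_0=\varphi'(y_0-u_0).$$
Note that $e(\theta_0,X_0)=0$.

**Lemma 2.** *There is $\varepsilon>0$ such that, after shrinking $\mathcal N$,*
$$\langle\rho_0,e(\theta,X)\rangle\le-\varepsilon\,|e(\theta,X)|\qquad\text{for all }(\theta,X)\in\mathcal N.\tag{4}$$

*Proof.* Suppose $e=e(\theta,X)\ne0$. Define new labels $y$ by
$$\rho=(I-\Pi_X)\rho_0+2\varepsilon\frac e{|e|},\qquad r=(\varphi')^{-1}(\rho),\qquad y=\Pi_Xf_\theta(X)+r.$$
By (1), $(I-\Pi_{X_0})\rho_0=\rho_0$. Choose first $\varepsilon$ and then $\mathcal N$ small enough that $r$ is defined and stays in a compact set, $\theta\in B$, and $(X,y)\in O$. By uniform continuity of $\varphi'$ on compact sets, we may also require $|\varphi'(r-e)-\rho|\le\varepsilon$.

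Since $\rho\perp U(X)$, (1) shows that the fit of $(X,y)$ is $\Pi_Xf_\theta(X)$. The residual of the fit is $r$, and that of the network is $r-e$. By (2) and then convexity,
$$\sum_i\varphi(r_i-e_i)\ \ge\ \sum_i\varphi(r_i)\ \ge\ \sum_i\varphi(r_i-e_i)+\langle\varphi'(r-e),e\rangle.$$
Thus $\langle\varphi'(r-e),e\rangle\le0$, and so $\langle\rho,e\rangle\le\varepsilon|e|$. Since $e\perp U(X)$, we also have $\langle\rho,e\rangle=\langle\rho_0,e\rangle+2\varepsilon|e|$. This gives (4). ∎

A polynomial map is *multi-affine* if it is affine in each scalar variable separately.

**Lemma 3.** *Let $(\theta,X)\in\mathcal N$ and $e(\theta,X)=0$. Suppose that, with $X$ and the other parameters fixed, $e$ agrees near $\theta$ with a multi-affine map of some of the parameters. Then this map is identically zero.*

*Proof.* The average of a multi-affine map over the vertices of an axis-parallel cube is its value at the center. Average (4) over the vertices of a small cube centered at $\theta$. The left side gives zero, so $e$ vanishes at every vertex. These values determine the map. ∎

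#### 6.1.5 Clean the layers from last to first

Call a function *flat on $G$* if it agrees with a single affine function on a neighborhood of $\{x_i:i\in G\}$.

**Lemma 4.** *Let $G$ be large. If $g(X')$ is affine on $G$, with respect to the inputs $X'$, for all $X'$ near $X$, then $g$ is flat on $G$.*

*Proof.* Move one sample at a time. The remaining samples include $d+1$ affinely independent points, so the affine function does not change. ∎

For $0\le k\le L$, consider the following statement.

> $(H_k)$ There is $(\theta,X)\in\mathcal N$ such that, on every large group, $f_\theta$ is flat and the hidden layers $k+1,\dots,L$ are clean.

**Lemma 5.** *$(H_L)$ holds.*

*Proof.* Start at $(\theta_0,X_0)$. Let $G$ be a large group satisfying (B), let $a$ be the affine function that agrees with $u_0$ on $G$, and let $i\in G$. A piecewise affine function that is differentiable at $x_i$ is affine near $x_i$. Hence $f_{\theta_0}(x)-a(x)=\langle w,x-x_i\rangle$ near $x_i$, for some $w$.

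Let $X_t$ be obtained by moving $x_i$ to $x_i+tw$. For small $t$,
$$e(\theta_0,X_t)=t|w|^2q_t,\qquad q_t=(I-\Pi_{X_t})\mathbf 1_{\{i\}}.$$
Here $q_0\neq0$, since an affine function vanishing at the other samples of $G$ is zero. If $w\ne0$, letting $t\to0$ from both sides in (4) gives $\pm\langle\rho_0,q_0\rangle\le-\varepsilon|q_0|$, which is impossible. Thus $f_{\theta_0}$ is flat on $G$.

For each remaining large group, (A) holds. Move its samples slightly into the interior of its original hull. Then $f_{\theta_0}$ is flat on this group too. ∎

**Lemma 6.** *For $k\ge1$, $(H_k)$ implies $(H_{k-1})$.*

*Proof.* Take $(\theta,X)$ as in $(H_k)$. Flatness and cleanness persist under small changes of $X$. We may therefore assume that every pre-activation of layer $k$ is affine near each sample.

*The outputs of layer $k$ are flat.* Let $\eta$ denote the parameters of layers $k+1,\dots,L+1$. Let $G$ be large, and for $l>k$ let $I_G^l$ be the diagonal matrix of the slopes of $\sigma$ on $G$ in layer $l$. These slopes are unchanged for $(\theta',X')$ near $(\theta,X)$. Hence, for $i\in G$,
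$$f_{\theta'}(x_i')=J_G(\eta')\,h^k(x_i')+c_G(\eta'),\qquad J_G=W^{L+1}I_G^LW^L\cdots I_G^{k+1}W^{k+1},\tag{5}$$
where $h^k$ is computed with $\theta'$, and $J_G$ and $c_G$ are multi-affine in $\eta'$. For $k=L$, $J_G=W^{L+1}$.

By (3), none of the matrices $I_G^l$ is zero. Fix a neuron $m$ of layer $k$. In the polynomial $J_G$, put weight $1$ along a path from $m$ to the output through neurons of nonzero slope, and weight $0$ elsewhere. This shows that
$$\text{the polynomial }J_G\text{ takes a nonzero multiple of each unit vector as a value.}\tag{6}$$

For every $X'$ near $X$, flatness gives $e(\theta,X')=0$. By (5) and Lemma 3, $e$ is then the zero polynomial in $\eta'$. By (6), each vector $h^k_m(X')$ is affine on $G$. By Lemma 4, every output of layer $k$ is flat on every large group.

*The pre-activations do not change sign.* Let $z$ be the pre-activation of a neuron in layer $k$. We claim that for each large group $G$,
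$$z>0\text{ near all samples of }G,\qquad\text{or}\qquad z\le0\text{ near all samples of }G.\tag{7}$$

Let $a$ be the affine function that equals $\sigma(z)$ near the samples of $G$. Suppose $z(x_i)=0$ for some $i\in G$. Both $z$ and $\sigma(z)$ are affine near $x_i$, so $z$ vanishes near $x_i$, and $a\equiv0$. If $\alpha=0$ and $z(x_i)<0$, then again $a\equiv0$. Whenever $a\equiv0$, the second alternative of (7) holds. This proves the claim for $\alpha=0$.

Let $\alpha>0$. Now $\sigma$ is injective, so the large groups are of two kinds. Either $z$ vanishes near all samples of the group, or it vanishes at none of them. Add a small number $t$ to the bias of this neuron, and let $X'$ be near $X$. On a group of the first kind, the output of the neuron changes by a constant, which does not affect $e$. On a group of the second kind, it changes by $t\,\sigma'(z(x_i'))$.

Thus $e$ is multi-affine in $(t,\eta')$, and it is the zero polynomial by Lemma 3. Take the coefficient of $t$, and apply (6) and Lemma 4. It follows that $\sigma'\circ z$ is flat on each group of the second kind. Being locally constant, it takes one value on that group. This proves (7).

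*Layer $k$ can be made clean.* Subtract a small $t>0$ from every bias of layer $k$. By (7), the layer becomes clean on each large group. Near the samples of such a group, each of its outputs changes by the constant $-t$ or $-\alpha t$, and so remains flat. For small $t$ the pair stays in $\mathcal N$ and the later layers stay clean. By (5), the network output remains flat. This is $(H_{k-1})$. ∎

Lemmas 5 and 6 give $(H_0)$. Adjust the biases slightly, from the first layer to the last, so that no pre-activation vanishes at the remaining samples either. The resulting pair $(\theta,X)\in\mathcal N$ is a clean network. Lemma 1 gives $f_\theta(X)\in V_L(X)$, which contradicts (3). Therefore $\mathcal S$ is nowhere dense, and (a) is proved.

#### 6.1.6 Relate cutting depth to guillotine cuts

Suppose $V_k=U(X)$. The indicator of a large group lies in $U(X)$, so it is affine on every cell of $\mathcal C_k$. It is not affine on the union of that group with another large group. Hence each cell of $\mathcal C_k$ contains at most one large group. Performing the cuts of the $k$ rounds one at a time shows that $\pi$ is guillotine.

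Conversely, let $\pi$ be guillotine. Then every cell with at least two blocks has a nontrivial side:

- If the cell contains several large groups, use the first cut of that subfamily.
- If it contains exactly one, separate its hull from another sample of the cell.
- If it contains none, separate any two samples.

In each case, shift the hyperplane slightly to miss all single samples. After finitely many rounds, say $s$, every cell is a block, and then $V_{s+1}=U(X)$. If all groups are large, the first paragraph also gives $D(\pi)\ge s$. This proves (c) and completes the proof of Theorem 1. ∎

### 6.2 Parallel networks

The proof of Theorem 2 uses a standard gating construction. Let $a_j$ be an affine function that agrees with $u$ on $G_j$. Choose $K$ and $M$ so that $0<a_j+K<M$ on the hull of $[N]$, for all $j$. For $m\ne j$, choose an affine function $s_{jm}$ that is at most $-1$ on the hull of $G_j$ and at least $1$ on the hull of $G_m$. Set
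$$f=-K+\sum_{j=1}^P\sigma\Big(\sigma(a_j+K)-M\sum_{m\ne j}\sigma(s_{jm})\Big).$$
Each branch has one spare neuron, which is given bias $1$ and zero weights.

On the hull of $G_j$, every pre-activation in branch $j$ has a constant strict sign, and the last pre-activation of every other branch is strictly negative. Thus $f=a_j$ there. These strict inequalities persist under small perturbations of the parameters. Every nearby output therefore lies in $U(X)$, and the parameters are a local minimum.

If $y\notin U(X)$, then $\rho=\varphi'(y-u)$ is nonzero on some group $G_j$. The spare neuron of branch $j$ can add a small multiple of $\mathbf 1_{G_j}\,a(X)^+$ to the output, for any affine $a$. Choosing $a$ as in Section 6.1.2, among the samples of $G_j$, lowers the risk. ∎

### 6.3 The corollaries

*Proof of Corollary 1.* Let $p$ be the common point of the junction. Once the hulls are close enough to the polytopes, the hull of the union of any two of the groups contains a fixed ball around $p$. The hull of the third group meets this ball. So no hyperplane separates one of the three groups from the other two. This subfamily is not guillotine, and hence neither is $\pi$. Apply Theorem 1. ∎

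*Proof of Corollary 2.* Let $Q_1=[0,1]^d$. For $j<P$, halve $Q_j$ by a hyperplane $H_j$ into boxes $B_j$ and $Q_{j+1}$. Take $H_j$ orthogonal to the first axis for odd $j$ and to the second axis for even $j$. Put $B_P=Q_P$.

Consider a hyperplane that meets the interior of $Q_j$ and misses the interiors of $B_j,\dots,B_P$. Its section of that interior is covered by $H_j,\dots,H_{P-1}$, so it is one of these hyperplanes. For $m>j$, the hyperplane $H_m$ crosses the interior of $B_{m-1}$. The hyperplane must therefore be $H_j$.

Let $G_j$ consist of $2^d\ge d+2$ interior points of $B_j$, one within distance $\delta$ of each vertex. For small $\delta$, the only nontrivial sides of $G_j\cup\dots\cup G_P$ are $G_j$ and its complement. Otherwise, a limit of separating hyperplanes as $\delta\to0$ would contradict the previous paragraph.

It follows that, for $k\le P-1$,
$$\mathcal C_k=\{G_1,\ \dots,\ G_k,\ G_{k+1}\cup\dots\cup G_P\},$$
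and $V_k$ consists of the vectors that are affine on each of these cells. Hence $D(\pi)=P-1$. The remaining assertions follow from Theorems 1 and 2. ∎

*Proof of Corollary 3.* By Theorem 1, the partitions to be counted are the guillotine partitions into $P$ large groups. A set of $n$ points in general position has $\sum_{i=1}^d\binom{n-1}i=\Theta(n^d)$ nontrivial bipartitions by hyperplanes [8]. A guillotine partition results from $P-1$ successive bipartitions, which gives the upper bound.

The number of subsets of size at most $k$ that a hyperplane can cut off is $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ ([7]; see also [5]). Hence, for a small $\gamma=\gamma(d)>0$, there are $\Omega(n^d)$ bipartitions with both parts of size at least $\gamma n$. Make such a cut, then cut the larger part in the same way, and continue for $P-1$ cuts in all. This gives $\Omega(N^{d(P-1)})$ sequences of cuts. For large $N$ all resulting groups are large, and each partition arises from at most $P!$ sequences. ∎

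## 7 Conclusion

Being representable and being a local minimum are different properties of a piecewise linear fit. Two hidden layers represent the fit of every convex partition. For generic data, a fully-connected network realizes it at a local minimum only if the partition is guillotine and the depth reaches the cutting depth, and width $(d+1)P$ then suffices. Added depth can thus turn a fit that was already representable into a spurious local minimum, while added connections can remove one.

The results concern groupwise optimal fits and do not classify all local minima. It remains open whether Theorem 1(a) holds when only $f_\theta(X)=u$ is required, without (A) or (B). The corresponding questions for classification losses and for convolutional networks with max-pooling are also left for future work.
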